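\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Shallow Fair Models Must Oscillate in the Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair learning procedure is \emph{slack-consistent} if each individual's prediction is monotone in the allowed parity violation. Nachum and Jiang showed that common training methods lack this property. We show that for shallow models every near-optimal training method lacks it, and we determine by how much. Suppose that mixtures of base classifiers attain the Bayes-optimal fairness--accuracy frontier, and that a procedure must stay within $\eps$ of this frontier using forests of depth $q$ over the base classifiers. For each fixed $q$, the total variation of an individual's prediction that cannot be avoided in the worst case is
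\[
\Theta\big(\eps^{-1/2}\big/\log^{q-1}(1/\eps)\big).
\]
It remains $\eps^{-1/2+o(1)}$ for every depth $o(\log(1/\eps))$. The lower bound allows unrelated forests of any size at different slacks. It also holds for polynomials of degree $q$ and for trees with linear splits. The same inequality shows that ordered search on $m$ items has approximate degree $\Theta(\log m)$, improving the lower bound $\Omega(\log m/(\log\log m)^2)$ of Bun and Voronova.
\end{abstract}

\section{INTRODUCTION}

Constraints such as demographic parity~\cite{dwork} and equal opportunity~\cite{hardt} are normally imposed up to a tolerance, or \emph{slack}, which may be revised after a model is deployed~\cite{sakata}. Nachum and Jiang~\cite{nj} asked that such revisions move each individual's prediction in one direction only, and called this \emph{slack-consistency}. They showed that constrained optimization and threshold post-processing can both violate it. Hu and Chen~\cite{huchen} found related non-monotone behavior in fair support vector machines.

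Bayes-optimal classifiers behave better. With two groups they are threshold rules~\cite{menon,zeng}, and post-processing a group-aware Bayes-optimal score is slack-consistent~\cite[Theorem 3]{nj}. Nachum and Jiang therefore propose to fix a partition of the feature space, for instance a decision tree, and to post-process the label frequencies of its cells. Their counterexamples concern particular training methods. This leaves open whether a better method could be slack-consistent while keeping the models both simple and accurate.

We prove that no such method exists. We construct a two-group dataset on which a mixture of two decision stumps is Bayes-optimal at every slack. Nevertheless, every procedure that comes within $\eps$ of the optimum with forests of depth $o(\log(1/\eps))$ reverses some individual's prediction at least $\eps^{-1/2+o(1)}$ times. Plain interpolation between $O(\eps^{-1/2})$ stumps already does about this well. We also give a method that matches the lower bound, so that each additional level of depth reduces the total variation by exactly one logarithmic factor.

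The closest techniques come from outside fairness. Monotonicity filters~\cite{ailon,saks} repair a sequence with few queries, and their lower bounds~\cite{bhatt} concern outputs that are monotone for every random seed. Work on omniprediction~\cite{gibbs} merges classifiers for different thresholds into one score. Here the models need not share a seed or a score, since slack-consistency constrains only the acceptance probabilities. We therefore work with low-degree polynomials. Our main inequality is a higher-degree analogue of the logarithmic bound of Kwapie\'n and Pe\l czy\'nski~\cite{kp} for triangular truncation, and it starts from the dyadic decomposition that is standard for that bound.

The inequality also closes a gap in the polynomial method. Ordered search on $m$ items needs $\Omega(\log m)$ quantum queries~\cite{ambainis,hns}, and Childs and Lee~\cite{childs} asked what polynomials can prove about it. The bounds we know of for its approximate degree are $\Omega(\sqrt{\log m})$, by Buhrman and de Wolf~\cite{bdw}, and $\Omega(\log m/(\log\log m)^2)$, by Bun and Voronova~\cite{bv}. We obtain the optimal $\Omega(\log m)$.

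\section{BACKGROUND}

An individual is a pair $(x,a)$ of features $x\in\X$ and a group $a\in\{1,2\}$. A dataset $\D$ is a finitely supported distribution of individuals with binary labels. A classifier $f:\X\times\{1,2\}\to[0,1]$ gives the probability of a positive prediction, and $\LL(f)$ is its mis-classification rate. The demographic parity bias is
\[
\BB(f)=\E[f\mid a=1]-\E[f\mid a=2].
\]
For equal opportunity, both expectations are also conditioned on a positive label.

The \emph{frontier} $F(\beta)$ is the least loss of any classifier with $|\BB(f)|\le\beta$. A procedure returns a classifier $f_\beta$ for each slack $\beta\in(0,1]$. It is \emph{$\eps$-optimal} if
\[
|\BB(f_\beta)|\le\beta\quad\text{and}\quad \LL(f_\beta)\le F(\beta)+\eps\qquad\text{for all }\beta.
\]
It may know $\D$ exactly and use unlimited computation. Classifiers may depend on $a$ unless we call them \emph{group-blind}. Group-blind procedures are compared with the frontier of group-blind classifiers.

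A \emph{base class} $\HH$ is a set of $\{0,1\}$-valued classifiers that includes the two constants. It is \emph{sufficient} for $\D$ if mixtures of its members attain the frontier at every slack. A \emph{tree of depth $q$} reads $a$, adaptively evaluates at most $q$ members of $\HH$, and outputs a label. A \emph{forest of depth $q$} is a convex combination of any number of such trees. For example, the reductions approach of Agarwal et al.~\cite{agarwal} returns a forest of depth one.

When $\X=\{-1,1\}^m$, the \emph{stumps} are the classifiers $h_j(x,a)=(1+x_j)/2$. We identify a real function on the cube with its multilinear polynomial. A classifier has \emph{degree at most $q$} if both $f(\cdot,1)$ and $f(\cdot,2)$ do. A forest of depth $q$ over stumps has degree at most $q$. So does any classifier that is a sum of such trees with arbitrary real weights. Throughout, we write $p=q-1$ and take $0$-th powers to be $1$.

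\section{SLACK-VARIATION}

We measure failures of slack-consistency by the distance that a prediction travels.

\begin{definition}[Slack-variation]
The slack-variation of a procedure at an individual is
\[
\TV(x,a)=\sup_{\beta_1>\dots>\beta_k}\ \sum_{i<k}\big|f_{\beta_i}(x,a)-f_{\beta_{i+1}}(x,a)\big|.
\]
\end{definition}

A slack-consistent procedure has $\TV\le1$ everywhere. In general, the path $\beta\mapsto f_\beta(x,a)$ cannot be split into fewer than $\TV(x,a)$ monotone pieces.

For a dataset and a sufficient base class, take the infimum of $\sup_{x,a}\TV(x,a)$ over $\eps$-optimal procedures that return forests of depth $q$. As in~\cite[Theorem 4]{nj}, the individual ranges over the whole feature space. Let $V(\eps,q)$ be the supremum of this quantity over feature spaces, datasets and sufficient base classes.

\begin{theorem}[Optimal slack-variation at depth $q$]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. For demographic parity or equal opportunity, all small enough $\eps$, and $1\le q\le\frac14\log_2(1/\eps)$,
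\[
\frac{c}{\sqrt\eps}\left(\frac{c\,q}{\log(1/\eps)}\right)^{q-1}
\le\ V(\eps,q)\ \le\
\frac{C}{\sqrt\eps}\left(\frac{C\,q}{\log(1/\eps)}\right)^{q-1}.
\]
\end{theorem}

In particular, $V(\eps,q)=\eps^{-1/2+o(1)}$ whenever $q=o(\log(1/\eps))$. Depth $\Omega(\log(1/\eps))$ is thus needed even to bring the variation down to $\eps^{-0.49}$.

Section~\ref{sec:lower} proves the lower bound. It also places the affected individuals inside the dataset and treats linear splits. Section~\ref{sec:upper} proves the upper bound. The consequence for ordered search is in Appendix~\ref{app:os}.

\section{SHALLOW MODELS CANNOT BE SLACK-CONSISTENT}\label{sec:lower}

Let $m=2^n\ge4$. For $0\le t\le m$, let $s^t\in\{-1,1\}^m$ equal $+1$ in its first $t$ coordinates and $-1$ in the rest. One may think of $m$ tests of increasing difficulty, of which a typical applicant passes the first $t$. Near-optimality will determine the predictions on these typical applicants. Low degree will then force oscillation on the others.

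\subsection{An Inequality for Low-Degree Polynomials}

Write $\partial_tg$ for the partial derivative of a multilinear polynomial, so that $2\partial_tg(s^t)=g(s^t)-g(s^{t-1})$. Put
\[
\rho=1+\sqrt2,\qquad K=2^p\rho^q\binom{n+p}{p}.
\]
For $p\le n$ we have $\binom{n+p}{p}\le(2en/p)^p$, and hence
\begin{equation}\label{eq:K}
K\le\tfrac52\,(27n/p)^p.
\end{equation}

\begin{theorem}[Chain inequality]\label{thm:chain}
There is a distribution $\nu$ on $\{-1,1\}^m$, depending only on $n$ and $q$, such that all multilinear polynomials $g_1,\dots,g_m$ of degree at most $q$ satisfy
\[
\sum_{t=1}^m|\partial_tg_t(s^t)|\ \le\ K\cdot\E_{x\sim\nu}\sum_{t=1}^m|g_t(x)|.
\]
\end{theorem}

On the left, each polynomial is examined at its own input. On the right, all of them are evaluated at one common input.

\begin{proof}
Place $1,\dots,m$ in order at the leaves of a complete binary tree of depth $n$. For $1\le\ell\le n$, let $A_\ell(t)$ be the set of leaves below the sibling of the depth-$\ell$ ancestor of $t$. The sets $\{t\},A_1(t),\dots,A_n(t)$ partition the leaves, and $s^t$ is constant on each.

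A \emph{profile} is a vector $d\in\mathbb Z_{\ge0}^n$ with $\sum_\ell d_\ell\le p$. There are $\binom{n+p}{p}$ profiles. Write $g_t=\sum_I\hat g_t(I)\prod_{i\in I}x_i$. Let $C_t(d)$ be the sum of $\hat g_t(I)$ over all sets $I$ such that $t\in I$ and $|I\cap A_\ell(t)|=d_\ell$ for every $\ell$.

\medskip\noindent
\textbf{Claim 1:} $|\partial_tg_t(s^t)|\le\sum_d|C_t(d)|$.
\textit{Proof:} We have $\partial_tg_t(s^t)=\sum_{I\ni t}\hat g_t(I)\prod_{i\in I\setminus\{t\}}s^t_i$. The product is a sign that depends only on $t$ and the numbers $|I\cap A_\ell(t)|$. Group the terms by these numbers.

\medskip
Fix a profile $d$ and let $S=\{\ell:d_\ell>0\}$, so $|S|\le p$. For each $\xi\in\{\text{left},\text{right}\}^S$ we define a partition of the leaves. The root is \emph{active}. Consider an active node at depth $\ell-1$. If $\ell\notin S$, both its children are active. If $\ell\in S$, its child in direction $\xi_\ell$ is active and its other child is \emph{frozen}. The cells of the partition are the leaf sets of the frozen nodes and the singletons of the active leaves. Every leaf is active for exactly one $\xi$.

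Give each cell $A$ an independent uniform point $\omega_A$ on the complex unit circle. Let $Z^{d,\xi}\in\mathbb C^m$ have all its coordinates in $A$ equal to $\omega_A$.

\medskip\noindent
\textbf{Claim 2:} If $t$ is active for $\xi$, then $|C_t(d)|\le\E|g_t(Z^{d,\xi})|$.
\textit{Proof:} All ancestors of $t$ are active, so $\{t\}$ and the sets $A_\ell(t)$ for $\ell\in S$ are cells. At $Z^{d,\xi}$, the monomial indexed by $I$ equals $\prod_A\omega_A^{|I\cap A|}$. Consider
\[
\E\Big[g_t(Z^{d,\xi})\ \omega_{\{t\}}^{-1}\prod_{\ell\in S}\omega_{A_\ell(t)}^{-d_\ell}\Big].
\]
Nonzero integer powers of $\omega_A$ have mean zero. So the monomial $I$ contributes exactly when it contains $t$, has $d_\ell$ elements in $A_\ell(t)$ for each $\ell\in S$, and has no other elements. The expectation is therefore $C_t(d)$, and the claim follows by taking absolute values.

\medskip
Let $Z=Z^{d,\xi}$, where first $d$ and then $\xi$ are chosen uniformly. The two claims give
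\[
\sum_t|\partial_tg_t(s^t)|\le\sum_d\sum_\xi\sum_t\E|g_t(Z^{d,\xi})|\le2^p\binom{n+p}{p}\,\E\sum_t|g_t(Z)|.
\]
Theorem~\ref{thm:round} in the appendix rounds $Z$ to a random $x\in\{-1,1\}^m$, by a rule that does not depend on the polynomials, so that $|g_t(Z)|\le\rho^q\,\E[\,|g_t(x)|\mid Z]$. Let $\nu$ be the law of $x$.
\end{proof}

\subsection{Forests of Stumps and Low-Degree Classifiers}

Let $\theta_t=(t-\frac12)/m$. The dataset $\D_0$ has two groups of equal mass.
\begin{itemize}
\item In group 1, the features are uniform on $s^1,\dots,s^m$. The label at $s^t$ is positive with probability $(1+\theta_t)/2$.
\item In group 2, the features are $s^0$ and the label is negative.
\end{itemize}
We use demographic parity. Up to an additive constant in the loss, the loss and bias on $\D_0$ are
\begin{equation}\label{eq:LB}
\LL_0(f)=\frac12\Big(f(s^0,2)-\frac1m\sum_{t=1}^m\theta_tf(s^t,1)\Big),
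\qquad
\BB_0(f)=\frac1m\sum_{t=1}^mf(s^t,1)-f(s^0,2).
\end{equation}
For $\lambda\in[0,1]$, it follows that
\begin{equation}\label{eq:lagr}
\LL_0(f)+\frac\lambda2\BB_0(f)=\frac{1-\lambda}2f(s^0,2)+\frac1{2m}\sum_{t=1}^m(\lambda-\theta_t)f(s^t,1).
\end{equation}
The stump $h_j$ accepts $s^t$ exactly when $t\ge j$, and its bias is $\beta_j=(m-j+1)/m$. Put $h_{m+1}=0$. Both $h_j$ and $h_{j+1}$ minimize \eqref{eq:lagr} over all classifiers when $\lambda=\theta_j$. Their mixtures therefore attain the frontier on $[\beta_{j+1},\beta_j]$. Hence the stumps, with the constants, are sufficient for $\D_0$.

To put the affected individuals into the data, we define $\D_\gamma$ as follows. With probability $1-\gamma$, draw from $\D_0$. Otherwise draw $x\sim\nu$, and choose the group and the label by independent fair coins.

\begin{theorem}[Slack-variation of low-degree classifiers]\label{thm:degree}
Let $\eps\le1/(48m^2)$. Consider an $\eps$-optimal procedure on $\D_\gamma$ whose classifiers have degree at most $q$. Assume either that $0\le\gamma\le\eps$, or that the procedure is group-blind and $0\le\gamma\le\frac12$. Then
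\[
\E_{x\sim\nu}\,\TV(x,1)\ \ge\ \frac m{8K}.
\]
\end{theorem}

\begin{proof}
Let $f_j$ be the classifier returned at slack $(1-\gamma)\beta_j$, for $1\le j\le m$.

\medskip\noindent
\textbf{Claim 1:} $\sum_{t=1}^m\big|f_j(s^t,1)-\one[t\ge j]\big|\le\frac14$.
\textit{Proof:} On $\D_\gamma$, the loss is $(1-\gamma)\LL_0$ plus a constant. The bias is within $\gamma$ of $(1-\gamma)\BB_0$, and equals it for group-blind classifiers. In particular, $h_j$ is feasible at slack $(1-\gamma)\beta_j$. Under either assumption we obtain
\[
\LL_0(f_j)\le\LL_0(h_j)+2\eps,\qquad \BB_0(f_j)\le\BB_0(h_j)+2\eps.
\]
Take $\lambda=(j-1)/m$. The value of \eqref{eq:lagr} at $f_j$ exceeds its value at $h_j$ by at most $3\eps$. On the other hand, $h_j$ minimizes each term of \eqref{eq:lagr}, and $|\lambda-\theta_t|\ge1/(2m)$ for all $t$. So the sum in the claim is at most $4m^2\cdot3\eps\le\frac14$.

\medskip
Set $g_t=f_t(\cdot,1)-f_{t+1}(\cdot,1)$ for $2\le t\le m-1$, and $g_1=g_m=0$.

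\medskip\noindent
\textbf{Claim 2:} $\sum_t|\partial_tg_t(s^t)|\ge m/8$.
\textit{Proof:} The function $h_t-h_{t+1}$ equals $1$ at $s^t$ and $0$ at $s^{t-1}$. Claim 1 for $f_t$ and $f_{t+1}$ therefore gives $g_t(s^t)-g_t(s^{t-1})\ge\frac12$ for $2\le t\le m-1$. The sum is at least $(m-2)/4\ge m/8$.

\medskip
Neither claim uses the degree. Since each $g_t$ has degree at most $q$ and $\sum_t|g_t(x)|\le\TV(x,1)$, Theorem~\ref{thm:chain} completes the proof.
\end{proof}

Take $\gamma=0$ and the largest $m=2^n$ with $48m^2\eps\le1$. By \eqref{eq:K}, the bound is at least $\frac m{20}(p/27n)^p$. This is the lower bound of Theorem~\ref{thm:main} for demographic parity.

For equal opportunity, let $\alpha=2/9$. Give $(s^t,1)$ positive mass $\alpha/m$ and negative mass $\alpha(1-\theta_t)/m$. Give $(s^0,2)$ positive mass $\alpha$ and negative mass $2\alpha$. Then \eqref{eq:LB} and \eqref{eq:lagr} hold with $\alpha$ in place of the factor $\frac12$. The sum in Claim 1 is at most $2m^2\eps/\alpha\le\frac14$, and the rest of the proof is unchanged.

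In the group-blind case, many individuals are affected. Since $\sum_t|g_t|\le m$, the proof shows that a fraction at least $1/(32K)$ of $\D_{1/2}$ has slack-variation at least $m/(16K)$. For fixed $q$, this fraction is $\Omega(1/\log^{q-1}(1/\eps))$.

\subsection{Forests of Linear Classifiers}

On $\D_0$, thresholding $\sum_ix_i$ is optimal and slack-consistent, so linear splits might appear to remove the difficulty. They do not, once the features vary in scale.

Let $\Gamma=2m^2$ and $R=\lceil2^{q+6}m^2K\rceil$. Obtain $\D'_\gamma$ and $\nu'$ from $\D_\gamma$ and $\nu$ by replacing $x$ with $x^{(k)}=(\Gamma^{k_1}x_1,\dots,\Gamma^{k_m}x_m)$. Here $k$ is uniform on $\{1,\dots,R\}^m$ and independent of everything else. The frontier is unchanged, and the linear classifiers $\one[x_j>0]$ take the place of the stumps.

\begin{theorem}[Slack-variation with linear splits]\label{thm:linear}
Let $\eps$ and $\gamma$ satisfy the assumptions of Theorem~\ref{thm:degree}. Every $\eps$-optimal procedure on $\D'_\gamma$ that returns forests of depth $q$ over all halfspaces of $\mathbb R^m$ satisfies $\E_{x\sim\nu'}\TV(x,1)\ge m/(16K)$.
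\end{theorem}

\begin{proof}
Call a halfspace with coefficients $v_0,\dots,v_m$ \emph{tied at $k$} if two nonzero numbers among $|v_0|,|v_1|\Gamma^{k_1},\dots,|v_m|\Gamma^{k_m}$ have ratio in $[1/m,m]$. Fix a pair of them and condition on one. Since $\Gamma>m^2$, at most one value of the other's exponent produces a tie. So the halfspace is tied with probability at most $m^2/R$.

If it is not tied, then either all terms vanish or the largest exceeds the sum of the others. As a function of $x\in\{-1,1\}^m$, its value at $x^{(k)}$ then depends on at most one coordinate. A tree has fewer than $2^{q+1}$ splits over the two groups. The probability that one of them is tied is thus at most $\delta=1/(32K)$.

Let $\bar f_\beta(x,a)=\E_kf_\beta(x^{(k)},a)$. On $\D_\gamma$, this classifier has the loss and bias that $f_\beta$ has on $\D'_\gamma$. So Claim 2 of the previous proof applies to its differences $\bar g_t$. Define $\tilde f_\beta$ by the same average, but replace a tree by $0$ at every $k$ where it has a tied split. Then $\tilde f_\beta$ has degree at most $q$, and $0\le\bar f_\beta-\tilde f_\beta\le\delta$. Its differences $\tilde g_t$ are within $\delta$ of $\bar g_t$ everywhere on the cube. Theorem~\ref{thm:chain} for the $\tilde g_t$ gives
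\[
\frac m8-m\delta\ \le\ K\Big(\E_{x\sim\nu}\sum_t|\bar g_t(x)|+m\delta\Big).
\]
Hence $\E_\nu\sum_t|\bar g_t|\ge m/(16K)$. Finally, $\sum_t|\bar g_t(x)|\le\E_k\TV(x^{(k)},1)$.
\end{proof}

\section{POST-PROCESSING BY HARMONIC RE-QUERYING}\label{sec:upper}

We now show that the logarithmic savings permitted by Theorem~\ref{thm:degree} can be achieved. Start from base classifiers $h_1,\dots,h_m$ in order of decreasing bias. If they were consistent, a member of group 1 accepted by $h_j$ would be accepted by every earlier classifier. One rejected by $h_j$ would be rejected by every later classifier. Algorithm~\ref{alg} repeatedly replaces its current answer by that of a classifier which ought to agree with it. Comparisons across all distance scales are familiar from monotonicity testing~\cite{ergun}, and harmonic weights from quantum ordered search~\cite{fggs,hns}.

\begin{algorithm}[h]
\caption{Harmonic re-querying.}\label{alg}
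\begin{algorithmic}
\STATE \textbf{Inputs:} Base classifiers $h_1,\dots,h_m$ with $m=M^2\ge4$, depth $q$, index $j$, individual $(x,a)$.
\STATE \textbullet~Let $\sigma=1$ if $a=1$ and $\sigma=-1$ if $a=2$. Write $y_i=\sigma(2h_i(x,a)-1)$, evaluated only when needed. Put $y_i=1$ for $i\le0$ and $y_i=-1$ for $i>m$.
\STATE \textbullet~Set $u=\lceil j/M\rceil$ and $b=y_j$.
\STATE \textbullet~Repeat $q-1$ times: draw $d\in\{1,\dots,M\}$ with probability proportional to $1/d$, and replace $b$ by $y_{(u-bd)M}$.
\STATE \textbullet~Return the label $(1+\sigma b)/2$.
\end{algorithmic}
\end{algorithm}

Let $f_j(x,a)$ be the probability that the algorithm returns $1$. This is a forest of depth $q$. Its analysis uses M.~Riesz's inequality for the discrete Hilbert transform $(Tw)_u=\sum_{v\ne u}w_v/(u-v)$. In the sharp form of Ba\~nuelos and Kwa\'snicki~\cite{bk}, it states that for $r\ge2$ and $w\in\ell^r(\mathbb Z)$,
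\begin{equation}\label{eq:riesz}
\|Tw\|_r\le\pi\cot\Big(\frac\pi{2r}\Big)\|w\|_r\le2r\|w\|_r.
\end{equation}

\begin{theorem}[Variation of Algorithm~\ref{alg}]\label{thm:filter}
If $y_1\ge\dots\ge y_m$, then $f_j(x,a)=h_j(x,a)$ for all $j$. Moreover, every individual satisfies
\[
\sum_{j<m}|f_j(x,a)-f_{j+1}(x,a)|\le2m\Big(\frac{8p}{\ln m}\Big)^p.
\]
\end{theorem}

\begin{proof}
The algorithm reads an index below $j$ when $b=1$, and an index above $j$ when $b=-1$. If $y$ is non-increasing, $b$ never changes. This proves the first statement. The second is trivial for $p=0$, so let $p\ge1$.

Put $\Lambda=\sum_{d=1}^M1/d\ge\frac12\ln m$ and
\[
H_u=\frac1{2\Lambda}\sum_{d=1}^M\frac{y_{(u-d)M}-y_{(u+d)M}}d.
\]
Given the current value $b$, the next value has mean $H_ub+N_u$, where $N_u$ depends only on $u$ and the individual. The final value therefore has mean $H_u^py_j$ plus a term that depends only on $u$ and the individual. Hence $|f_j-f_{j+1}|\le|H_u|^p$ whenever $j$ and $j+1$ have the same $u$. Fewer than $M$ consecutive pairs do not, so
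\begin{equation}\label{eq:blocks}
\sum_{j<m}|f_j-f_{j+1}|\le M+M\sum_{u=1}^M|H_u|^p.
\end{equation}

Let $w_v=y_{vM}$ for $1-M\le v\le2M$, and $w_v=0$ otherwise. For $1\le u\le M$, the sum $(Tw)_u$ consists of $2\Lambda H_u$ and $M-1$ further terms, each at most $1/M$ in absolute value. So $2\Lambda|H_u|\le|(Tw)_u|+1$. With $r=\max\{p,2\}$, inequality \eqref{eq:riesz} gives
\[
\Big(\frac1M\sum_{u=1}^M|H_u|^p\Big)^{1/p}\le\Big(\frac1M\sum_{u=1}^M|H_u|^r\Big)^{1/r}\le\frac{2r\,3^{1/r}+1}{2\Lambda}\le\frac{8p}{\ln m}.
\]
Thus \eqref{eq:blocks} is at most $\sqrt m+m(8p/\ln m)^p$. The first term is at most the second, because $(\ln m/8p)^p\le m^{1/(8e)}$.
\end{proof}

It remains to choose the base classifiers. The next theorem completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}[A matching procedure]\label{thm:upper}
Let $\HH$ be sufficient for $\D$, under demographic parity or equal opportunity, and let $\eps\le1$. There is a number $m=\Theta(\eps^{-1/2})$, depending only on $\eps$, and an $\eps$-optimal procedure that returns forests of depth $q$ and has $\TV\le2m(8p/\ln m)^p$ everywhere.
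\end{theorem}

\begin{proof}
Let $\phi$ be the lower convex envelope of the finitely many points $(\BB(h),\LL(h))$, $h\in\HH$. Let $b_0$ be its minimizer nearest to $0$. If $b_0=0$, one mixture serves every slack. Otherwise, exchange the groups if necessary so that $b_0>0$. By sufficiency, $F(\beta)=\phi(\min\{\beta,b_0\})$.

List consecutive vertices of $\phi$ as $b_0>\dots>b_{r-1}>0\ge b_r$, attained by $v_0,\dots,v_r\in\HH$. Let $-\lambda_i$ be the slope on $[b_i,b_{i-1}]$, so that $0<\lambda_1<\dots<\lambda_r$. If $r=1$, interpolating between $v_0$ and $v_1$ is optimal and has $\TV\le1$. Assume $r\ge2$.

\medskip\noindent
\textbf{Claim 1:} Both $v_{i-1}$ and $v_i$ minimize $\LL+\lambda_i\BB$ over all classifiers, and $\lambda_i\le1$.
\textit{Proof:} Let $\phi^*(b)$ be the least loss of any classifier with bias $b$. It is a convex function from $[-1,1]$ to $[0,1]$. On $(0,b_0]$ we have $F\le\phi^*\le\phi=F$. So the line through the $i$-th edge agrees with $\phi^*$ on an open interval of positive biases, and therefore supports $\phi^*$. This gives the first statement. Evaluating the line at $-1$ gives $\lambda_i\le1$.

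\medskip\noindent
\textbf{Claim 2:} On individuals in $\D$, the sequence $v_0,\dots,v_r$ is non-increasing in group 1 and non-decreasing in group 2.
\textit{Proof:} This is the threshold structure of~\cite{menon,nj,zeng}. Choose $\mu_0=\lambda_1$, $\mu_r=\lambda_r$, and $\mu_i\in(\lambda_i,\lambda_{i+1})$ for $0<i<r$. The $\mu_i$ strictly increase, and $v_i$ minimizes $\LL+\mu_i\BB$ by Claim 1. The coefficient of $f(x,a)$ in $\LL+\mu\BB$ is an affine function of $\mu$. It is non-decreasing in group 1 and non-increasing in group 2. It is not identically zero, since its slope vanishes only for an individual whose labels are all negative, and then it is positive. A minimizer equals $1$ where the coefficient is negative and $0$ where it is positive. As the coefficient vanishes for at most one $\mu_i$, the claim follows.

\medskip\noindent
\textbf{Claim 3:} Let $k=\lceil\eps^{-1/2}\rceil$. There are at most $4k+4$ vertices, including $b_0$ and $b_r$, whose linear interpolation is within $\eps$ of $\phi$ on $[b_r,b_0]$.
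\textit{Proof:} The numbers $\lambda_i-b_i$, for $0<i<r$, increase and lie in $[-1,1]$. Split these indices into at most $2k+1$ runs on which $\lfloor k(\lambda_i-b_i)\rfloor$ is constant. Keep $0$, $r$, and both ends of each run. Consecutive kept indices are adjacent or lie in one run. Within a run, the bias and the slope each vary by at most $1/k$, so the chord is within $1/k^2\le\eps$ of $\phi$.

\medskip
Let $m=\lceil\sqrt{4k+4}\,\rceil^2$. List the kept classifiers in order as $h_1,\dots,h_m$, repeating the last as needed. By Claim 3, moving once along their polygonal path gives an $\eps$-optimal procedure. Replace each $h_j$ by the forest $f_j$ of Algorithm~\ref{alg}. By Claim 2 and Theorem~\ref{thm:filter}, no prediction on $\D$ changes, and the slack-variation has the stated bound.
\end{proof}

At depth $\lceil\log_2(m+1)\rceil$, ordinary binary search on $y_1,\dots,y_m$ can replace Algorithm~\ref{alg}. It returns a cut position that does not depend on $j$ and is correct on $\D$. Comparing $j$ with this position is exactly slack-consistent. So the logarithmic range of depths in Theorem~\ref{thm:main} is the whole range of interest, up to a constant factor.

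\section{DISCUSSION}

Nachum and Jiang~\cite{nj} observed that slack-inconsistency appears even with very simple models. Our results show that simplicity can be its cause. On one and the same dataset, stumps are optimal at each slack separately, and trees of logarithmic depth are consistent across slacks. Every near-optimal family of much shallower models oscillates almost as much as the stumps do. Their partition method needs logarithmic depth on this dataset, and neither ensembling nor retraining at each slack can avoid that cost. Small models and monotone responses to the slack both aid explanation, but they cannot always be had together.

These are worst-case, asymptotic statements, and the construction uses $\Theta(\eps^{-1/2})$ features. For group-aware procedures, the individuals we exhibit make up at most an $\eps$ fraction of the data. The lower bound does not cover a nonlinear link applied to a sum of many trees. The upper bound uses group membership at prediction time and a sufficient base class. We do not know whether the same logarithmic savings are available when the benchmark is the frontier of an arbitrary base class.

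\appendix
\section{A Supporting Result}

The following is an averaged form of a known comparison between the real cube and the complex polydisc~\cite{klimek}. We include its short proof.

\begin{theorem}[Rounding complex inputs]\label{thm:round}
Let $z\in\mathbb C^m$ have coordinates of modulus at most one. There is a random $x\in\{-1,1\}^m$, whose law depends only on $z$, such that $|g(z)|\le\rho^q\,\E|g(x)|$ for every multilinear $g$ of degree at most $q$.
\end{theorem}

\begin{proof}
Write $z_j=u_j+\mathrm iv_j$ and define
\[
\psi_j(\zeta)=\frac{u_j}{\sqrt2}\cdot\frac{\zeta^{-1}+\zeta}2+\mathrm iv_j\cdot\frac{\zeta^{-1}-\zeta}2.
\]
Since $1/\rho=\sqrt2-1$, we have $\psi(1/\rho)=z$. On the unit circle, $\psi_j(e^{\mathrm i\vartheta})=(u_j/\sqrt2)\cos\vartheta+v_j\sin\vartheta$ lies in $[-1,1]$.

The function $\zeta^qg(\psi(\zeta))$ is a polynomial in $\zeta$. By the Poisson formula, its value at $1/\rho$ is its mean at $e^{\mathrm i\vartheta}$, where $\vartheta$ is drawn from the Poisson kernel of the point $1/\rho$. Hence $|g(z)|\le\rho^q\,\E|g(\psi(e^{\mathrm i\vartheta}))|$. Given $\vartheta$, let $x_1,\dots,x_m$ be independent signs with means $\psi_j(e^{\mathrm i\vartheta})$. Multilinearity gives $g(\psi(e^{\mathrm i\vartheta}))=\E[g(x)\mid\vartheta]$, and the result follows.
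\end{proof}

\section{The Approximate Degree of Ordered Search}\label{app:os}

In the decision version of ordered search studied in~\cite{bv}, the input is promised to be $s^t$ for some $0\le t<m=2^n$. The output is the parity $\chi(t)\in\{0,1\}$ of the binary digits of $t$. An approximating polynomial must also be bounded outside the promise. For error $\frac12-\delta$, Bun and Voronova prove the degree bound $\Omega(n/\log^2n-\log(1/\delta))$. Binary search gives degree $n$ with no error.

\begin{theorem}[Approximate degree of ordered search]
Let $P$ have degree at most $q$ and satisfy $|P|\le2$ on $\{-1,1\}^m$. Then
\[
\sum_{t=1}^m|P(s^t)-P(s^{t-1})|\le8q^2K.
\]
If moreover $|P(s^t)-\chi(t)|\le\frac12-\delta$ for all $0\le t<m$, then $\delta m\le8q^2K$. In particular, for each fixed $c<1$ and all $\delta\in[m^{-c},\frac12]$, the least possible degree is $\Theta(\log m)$.
\end{theorem}

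\begin{proof}
We first recall a standard bound on the gradient (see~\cite{fhkl}). Fix a vertex $x$ and let $A=\{t:x_t\partial_tP(x)>0\}$. Multiply the coordinates of $x$ in $A$ by a variable $\tau$. This turns $P$ into a polynomial in $\tau$ of degree at most $q$, bounded by $2$ on $[-1,1]$. Its derivative at $\tau=1$ is $\sum_{t\in A}|\partial_tP(x)|$, which is at most $2q^2$ by Markov's inequality for polynomials. The complement of $A$ is treated in the same way, so $\sum_t|\partial_tP(x)|\le4q^2$.

Apply Theorem~\ref{thm:chain} to $g_t=x_t\partial_tP$. These polynomials have degree at most $q$ and satisfy $\partial_tg_t=\partial_tP$. We obtain $\sum_t|\partial_tP(s^t)|\le4q^2K$, which is the first statement.

For each of the $m/2$ odd values of $t$, we have $\chi(t)\ne\chi(t-1)$, so $|P(s^t)-P(s^{t-1})|\ge2\delta$. This gives the second statement. Finally, suppose that $p\le\alpha n$ with $\alpha\le1$. Then \eqref{eq:K} gives $K\le\frac52m^{\alpha\log_2(27/\alpha)}$. The exponent tends to $0$ with $\alpha$. For a small enough $\alpha=\alpha(c)$ and large $m$, this contradicts $m^{1-c}\le8q^2K$.
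\end{proof}

\end{document}
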